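# A short proof that equal weights are optimal for symmetrized two-step Gibbs sampler estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why is the plain average the best way to combine the empirical estimators that symmetries provide for a two-step Gibbs sampler? Greenwood, McKeague and Wefelmeyer proved its optimality for two commuting transformations of finite order by working out the block structure of the asymptotic covariance matrix. We give a proof in which no covariance is calculated. Up to a boundary term, the estimators form a single orbit under a group of symmetries of a stationary random walk, so the result reduces to the triangle inequality. The proof covers any finite group of parallel or transverse transformations preserving the target distribution, and needs neither commutativity nor a nonsingular covariance matrix. Optimality means minimum asymptotic variance among linear combinations with fixed weights summing to one.

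*Key words and phrases.* Markov chain Monte Carlo, variance reduction, group averaging, bipartite random walk, checkerboard sweep.

## 1 Introduction

Let $\pi$ be a distribution on a product space $D=D_1\times D_2$, and suppose that an expectation $\pi f$ is to be approximated with the two-step Gibbs sampler. A sweep leads from $X^i$ to $X^{i+1}$ through the intermediate configuration $X^{i.1}=(X_1^{i+1},X_2^i)$. Each transformation $T$ that preserves $\pi$ therefore gives two estimators,
$$
E_n^0f\circ T=\frac1n\sum_{i=0}^{n-1}f(TX^i),\qquad
E_n^1f\circ T=\frac1n\sum_{i=0}^{n-1}f(TX^{i.1}).
$$
How should they be weighted?

Greenwood, McKeague and Wefelmeyer (1996), henceforth GMW, answer this for transformations that are *parallel*, $T(x_1,x_2)=(T_1x_1,T_2x_2)$, or *transverse*, $T(x_1,x_2)=(T_{21}x_2,T_{12}x_1)$. Their main result, Theorem 3, concerns the products of powers of two commuting transformations of these types, each of finite order. It assumes a bounded $f$, a geometrically ergodic sampler and a nonsingular asymptotic covariance matrix. The conclusion is that all the estimators have the same asymptotic variance and that their average is the best linear combination. Their Theorems 1 and 2 are the cases of no transformation and of one.

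The proof in GMW starts from three distributional identities for the sampler, one for time reversal and one for each type of transformation. These are inserted into the series for the asymptotic covariances, and entries are compared until the covariance matrix is seen to be circulant at three nested levels. We know of no other published proof. Related later work concerns information bounds (Greenwood, McKeague and Wefelmeyer, 1998), comparisons between samplers (Maire, Douc and Olsson, 2014; Andrieu, 2015; Qin, 2022) and control variates (Berg, Zhu and Clayton, 2019).

Our argument is as follows. List the simulated *components* in the order in which they are drawn, and toss a coin to decide whether to discard the first. The result is a stationary walk that moves back and forth between $D_1$ and $D_2$. The estimator $E_n^0f$ records the steps in one direction and $E_n^1f$ those in the other. Passing from one estimator to the other is now simply one more symmetry of the walk, on the same footing as the transformations $T$. All the estimators lie in one orbit, and averaging over an orbit cannot increase a standard deviation. No conditional distribution has to be transformed, and the number of generators of the group plays no role.

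The ingredients have precedents. Averaging over a group to reduce convex risk goes back at least to Brillinger (1963). GMW themselves cite this in their Section 2, to compare convex combinations with the ordinary empirical estimator, and their three identities are the counterparts of the path invariance used below. Greenwood and Wefelmeyer (1999) symmetrize functions of two successive states of a reversible chain. The interleaved sequence of components appears in Liu, Wong and Kong (1994), and its description as a walk on a bipartite graph is well known; see, e.g., Feng (2026). Andrieu (2015) uses a different homogeneous embedding of deterministic sweeps. What we add is the reduction of the GMW theorem to a single orbit average.

Section 2 gives the averaging argument for a stationary Markov chain. Section 3 constructs the walk. Section 4 proves the theorem and deduces the three theorems of GMW. Section 5 applies it to random fields.

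## 2 Markov chains and symmetrization

Let $Y_0,Y_1,\ldots$ be a stationary Markov chain on a measurable space $C$. Suppose that the law $\mu$ of $(Y_0,Y_1)$ is concentrated on a measurable set $A\subset C\times C$. Call a bijection $\gamma$ of $A$ a *symmetry* if it preserves $\mu$ and has one of the forms
$$
\gamma(a,b)=(\tau a,\tau b),\qquad \gamma(a,b)=(\tau b,\tau a), \tag{2.1}
$$
with $\tau$ a bimeasurable bijection of $C$. For $F\in L^2(\mu)$ put
$$
S_NF=\sum_{t=0}^{N-1}F(Y_t,Y_{t+1}).
$$
We write sd for standard deviation.

**Proposition 1** *Let $H$ be a finite group of symmetries and let $f\in L^2(\mu)$. The sums $S_N(f\circ\gamma)$, $\gamma\in H$, all have the same law. If*
$$
F=\sum_{\gamma\in H}c_\gamma\, f\circ\gamma,\qquad \bar f=\frac1{|H|}\sum_{\gamma\in H}f\circ\gamma,
$$
*with real weights $c_\gamma$ summing to one, then $\operatorname{sd}S_N\bar f\le\operatorname{sd}S_NF$.*

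**Proof** Fix $\gamma\in H$. According to its form in (2.1), consider the sequence $(\tau Y_0,\ldots,\tau Y_N)$ or $(\tau Y_N,\ldots,\tau Y_0)$. This sequence is Markov, since conditional independence of past and future given the present survives both a bimeasurable bijection and a reversal of time. Its consecutive pairs are the $\gamma(Y_t,Y_{t+1})$, in forward or backward order, and each has law $\mu$. The law of a Markov sequence is determined by the laws of its consecutive pairs, so the sequence is distributed as $(Y_0,\ldots,Y_N)$. Hence $S_N(g\circ\gamma)$ has the law of $S_Ng$ for every $g\in L^2(\mu)$.

Since $H$ is a group and the weights sum to one, $\bar f=|H|^{-1}\sum_\gamma F\circ\gamma$. By the triangle inequality,
$$
\operatorname{sd}S_N\bar f\le\frac1{|H|}\sum_{\gamma\in H}\operatorname{sd}S_N(F\circ\gamma)=\operatorname{sd}S_NF. \qquad\square
$$

## 3 Two-step Gibbs samplers as random walks

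Let $\pi$ have marginals $m_1,m_2$ and conditional distributions $p_1(x_2,dx_1)$, $p_2(x_1,dx_2)$. Given $X^i$, the sampler draws $X_1^{i+1}$ from $p_1(X_2^i,\cdot)$ and then $X_2^{i+1}$ from $p_2(X_1^{i+1},\cdot)$. We take $X^0\sim\pi$, and define the *asymptotic variance* of an estimator $\hat\theta_n$ as
$$
\limsup_{n\to\infty}\, n\operatorname{var}\hat\theta_n\in[0,\infty].
$$
Under the assumptions of GMW this is the variance of the limiting normal law, for every initial distribution; see the first Remark in Section 4.

Regard $D_1$ and $D_2$ as disjoint, passing to copies if necessary, and let $C=D_1\cup D_2$. Write $R(a,b)=(b,a)$ and $A=D\cup RD$. The sequence
$$
(W_0,W_1,W_2,W_3,\ldots)=(X_1^0,X_2^0,X_1^1,X_2^1,\ldots)
$$
is a homogeneous Markov chain on $C$, which moves by $p_2$ from $D_1$ and by $p_1$ from $D_2$. Its consecutive pairs are
$$
(W_{2i},W_{2i+1})=X^i,\qquad (W_{2i+1},W_{2i+2})=RX^{i.1}. \tag{3.1}
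$$
For $F$ on $A$ we accordingly set
$$
L_nF=\frac1n\sum_{t=0}^{2n-1}F(W_t,W_{t+1})=\frac1n\sum_{i=0}^{n-1}\big(F(X^i)+F(RX^{i.1})\big).
$$
Let $\varepsilon$ be uniform on $\{0,1\}$ and independent of the sampler, and put $Y_t=W_{t+\varepsilon}$. Write $R\pi$ for the image of $\pi$ under $R$.

**Lemma 1** *The sequence $Y$ is a stationary Markov chain with pair law $\mu=\frac12(\pi+R\pi)$. For $F\in L^2(\mu)$, the asymptotic variance of $L_nF$ is $\limsup_n n^{-1}\operatorname{var}S_{2n}F$.*

**Proof** The laws of the $W_t$ alternate between $m_1$ and $m_2$, and those of the pairs (3.1) between $\pi$ and $R\pi$. Thus $Y$ is the chain with the transition distribution of $W$ and initial law $\frac12(m_1+m_2)$, and each of its consecutive pairs has law $\mu$. By (3.1),
$$
S_{2n}F=nL_nF+\varepsilon\big(F(X^n)-F(X^0)\big).
$$
The last term has $L^2$ norm at most $2(\pi F^2)^{1/2}$. Hence $n^{-1/2}\operatorname{sd}S_{2n}F-n^{1/2}\operatorname{sd}L_nF\to0$. $\square$

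## 4 Two-step Gibbs samplers and groups of transformations

A *transformation* is a bimeasurable bijection of $D$. If it is parallel or transverse, its two component maps are bimeasurable bijections as well, as one sees by fixing one argument of $T$ or $T^{-1}$. A *linear combination* of estimators will always have fixed real weights summing to one.

**Theorem 1** *Let $\Gamma$ be a finite group of transformations, each parallel or transverse, that leave $\pi$ invariant. Let $f\in L^2(\pi)$. Then the estimators $E_n^0f\circ T$, $E_n^1f\circ T$, $T\in\Gamma$, have equal asymptotic variances, and their average*
$$
\overline G_nf=\frac1{2|\Gamma|}\sum_{T\in\Gamma}\big(E_n^0f\circ T+E_n^1f\circ T\big)
$$
*has minimum asymptotic variance among their linear combinations. If their asymptotic covariance matrix exists and is nonsingular, no other weights attain the minimum.*

**Proof** Extend each $T\in\Gamma$ to $A$ by $T(Rx)=R(Tx)$. Then $H=\{T,\,TR:T\in\Gamma\}$ is a group of $2|\Gamma|$ bijections of $A$, and they preserve $\mu=\frac12(\pi+R\pi)$.

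The two component maps of $T$ together form a bimeasurable bijection $\tau$ of $C$. On $A$ we have $T(a,b)=(\tau a,\tau b)$ if $T$ is parallel, and $T(a,b)=(\tau b,\tau a)$ if $T$ is transverse. In either case $TR$ has the other form. So $H$ is a group of symmetries of $Y$.

Extend $f$ by zero on $RD$. Then
$$
L_n(f\circ T)=E_n^0f\circ T,\qquad L_n(f\circ TR)=E_n^1f\circ T.
$$
The estimators are thus the $L_n(f\circ\gamma)$, $\gamma\in H$. Their linear combinations are the $L_nF$ with $F$ as in Proposition 1, and $\overline G_nf=L_n\bar f$. Proposition 1 with $N=2n$ and Lemma 1 now give both the equality of the asymptotic variances and the minimality. A nonsingular covariance matrix makes the asymptotic variance strictly convex in the weights, which gives uniqueness. $\square$

**Corollary 1** (GMW, Theorems 1–3) *Let $f\in L^2(\pi)$. Let $T$ and $U$ be commuting transformations, each parallel or transverse, that leave $\pi$ invariant, and let $T^k=U^l=I$ for positive integers $k,l$. Then the $2kl$ estimators*
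$$
E_n^0f\circ U^jT^i,\quad E_n^1f\circ U^jT^i,\qquad 0\le i<k,\ \ 0\le j<l,
$$
*have equal asymptotic variances, and their average has minimum asymptotic variance among their linear combinations. The optimal weights are unique if the asymptotic covariance matrix exists and is nonsingular.*

**Proof** Compositions of parallel and transverse transformations are parallel or transverse. The map $(i,j)\mapsto U^jT^i$ is a homomorphism from $\mathbb Z_k\times\mathbb Z_l$ onto a group $\Gamma$ as in Theorem 1. It takes each value equally often, so the average is $\overline G_nf$. Nonsingularity forces the map to be injective. $\square$

Theorem 2 of GMW is the case $l=1$, and their Theorem 1 is the case $k=l=1$.

**Remark** The central limit theorem is needed only to interpret the result. For a positive Harris recurrent, geometrically ergodic chain $\xi_0,\xi_1,\ldots$ and a bounded measurable $v$, the series
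$$
s^2=\operatorname{var}v(\xi_0)+2\sum_{r\ge1}\operatorname{cov}\big(v(\xi_0),v(\xi_r)\big),
$$
computed under stationarity, converges. For every initial distribution, $n^{-1/2}\sum_{i<n}v(\xi_i)$, centered at its stationary mean, converges in law to $N(0,s^2)$ (Chan and Geyer, 1994, Theorem 2). By Cesàro summation, $s^2$ is also the limit of the stationary variance of this normalized sum.

If the Gibbs sampler is ergodic in this sense, so is $\xi_i=(X^i,X^{i+1})$. Indeed, started at $(x,y)$, its total variation distance from stationarity after $n$ steps equals that of the sampler started at $y$ after $n-1$ steps. For bounded $f$, each of our linear combinations has the form $n^{-1}\sum_{i<n}v(\xi_i)$ with $v$ bounded. Under the assumptions of GMW, Corollary 1 therefore compares the variances of the limiting normal laws, whatever the initial distribution.

**Remark** Proposition 1 is exact for every $N$, but Theorem 1 is only asymptotic, and this cannot be avoided. Let $\pi$ be uniform on $\{-1,1\}^2$, let $f(x)=x_1$, and let $T$ exchange the coordinates. Put $G_n=\frac12(E_n^0+E_n^1)$. Then $G_nf$ and $G_nf\circ T$ are independent, with variances $(n-\frac12)/n^2$ and $1/n$. Equal weights are not optimal for any finite $n$.

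**Remark** GMW note that their Theorem 1 holds for any two alternating updates in detailed balance with $\pi$. This also follows from Proposition 1. Let $Z_0\sim\pi$, $Z_1,Z_2,\ldots$ be the successive configurations, and put $W_t=(Z_t,\,t\bmod 2)$. Again $Y_t=W_{t+\varepsilon}$ is a stationary Markov chain. With $\tau(x,j)=(x,1-j)$, detailed balance says that the involution $\gamma(a,b)=(\tau b,\tau a)$ is a symmetry. Let $F(a,b)=f(x)$ if $a=(x,0)$, and $F(a,b)=0$ otherwise. Up to terms bounded in $L^2$, the sums $S_{2n}F$ and $S_{2n}(F\circ\gamma)$ are $\sum_{i<n}f(Z_{2i})$ and $\sum_{i<n}f(Z_{2i+1})$. Apply Proposition 1 with $H=\{I,\gamma\}$.

## 5 Random fields with checkerboard sweep

Let $\pi$ be a nearest neighbor Gibbs distribution on $V^S$, where $S$ is a finite rectangular lattice with free boundary, or with periodic boundary and even side lengths. The values at the sites of one parity are conditionally independent given the others. Updating all even sites and then all odd sites is therefore a two-step Gibbs sampler.

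The neighbor graph is connected and bipartite, so each of its automorphisms $\sigma$ either preserves the two parity classes or exchanges them. For a bimeasurable bijection $\phi$ of $V$, the transformation $(Ty)_s=\phi(y_{\sigma s})$ is correspondingly parallel or transverse. Theorem 1 applies to every finite group of such transformations that preserves $\pi$. The translation groups treated in Section 5 of GMW are examples.

For the Ising model without external field on a $k\times k$ torus, with $k\ge4$ even, we may also use rotations, reflections and the global spin flip. Together with the translations they form a noncommutative group of order $16k^2$. For every $f$, the average of the resulting $32k^2$ estimators has minimum asymptotic variance among their linear combinations. Singular covariance matrices arise naturally here: if $f$ depends only on odd sites, then $E_n^0f=E_n^1f$. Theorem 1 covers these cases too.
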